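\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\setlist{topsep=3pt,itemsep=2pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\In}{\mathrm{In}}

\title{Nearly Optimal Online Stencil Computations\\ on Every Moving Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear stencil on one arbitrarily moving interval can be advanced in work nearly
linear in the size of the boundary, as Gregory~\cite{gregory} has shown. His
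analysis loses a polynomial factor on several intervals and does not extend to
higher dimensions. We ask what a given trajectory costs under the best algorithm
for that trajectory.

We answer this up to logarithms in every fixed dimension $d$, in exact complex
arithmetic, for the following online problem. The coefficients of a radius-one
stencil are arbitrary and arrive one step at a time, and at each of $T$ steps the
algorithm must report the values that cells outside the region read. Let $H$ be
the sum, over the spacetime points of the region, of the reciprocal of the distance
to the exterior. One algorithm handles every trajectory with $O(H)$
multiplications and $O(H\log T)$ work. On every trajectory, every algebraic
algorithm needs $\Omega(H/\log T)$ multiplications, even if it knows the
trajectory beforehand. The lower bound is unconditional.

Let $B$ be the size of the spacetime boundary. Convex regions then cost
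$O(B\log^2T)$ work however they move, while the worst case is
$\Theta(B^{1+1/(d+1)})$ multiplications. For $d=1$ the cost is, up to logarithms,
$B$ plus the least total length of cuts that removes all holes from the spacetime
region.

The online arrival of the coefficients matters. A square with a grid of holes needs
$\Theta(T^{3/2})$ multiplications, but only $O(T^{1.343})$ work if the
coefficients are announced $T^{3/4}$ steps early.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A linear \emph{stencil} replaces the value in each cell of a grid by a weighted sum
of nearby values, with the same weights everywhere. Any number of consecutive
steps therefore amounts to one convolution, called a \emph{superstep}, which the
Fast Fourier Transform evaluates without visiting the times in
between~\cite{ahmad21,ahmad23}. If the stencil governs only a moving region,
supersteps must avoid its boundary. Gregory~\cite{gregory} showed that for a single
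interval this costs little: the work is nearly linear in the horizon, the initial
width and the distance travelled by the endpoints.

\paragraph{The difficulty.}
The same paper exhibits a pattern of $\sqrt T$ components, recurring at $\sqrt T$
times, for which its count of written cells reaches $T^{3/2}$ although the boundary
has size $O(T)$. That calculation concerns one schedule. A different algorithm
might keep the grid in another basis, share work between components, or never form
the interior values at all. Worst-case bounds would also leave open which
trajectories are the expensive ones. We therefore ask for the complexity of each
individual trajectory.

\paragraph{The setting.}
Fix a dimension $d$ and let $S=\{-1,0,1\}^d$. A \emph{trajectory} of horizon
$T\ge2$ is a sequence of finite sets $I(1),\dots,I(T)\subset\Z^d$. Its
\emph{domain} is $D=\{(t,x):x\in I(t)\}$, and the rest of $\Z^{1+d}$ is the
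\emph{exterior}. On $D$ the values obey
\begin{equation}
\label{eq:stencil}
  u(t,x)=\sum_{\delta\in S}c_t(\delta)\,u(t-1,x-\delta),\qquad c_t(\delta)\in\C .
\end{equation}
The exterior follows some other rule and is represented by an oracle. In each round
the algorithm receives that step's coefficients and the exterior values that the
region reads. It must then return the values that the exterior will read at the
next step. This is the exchange needed to couple the region to a neighbouring
solver. Section~\ref{sec:model} gives the details.

\paragraph{The parameter.}
All distances are in the maximum norm. For $p\in D$ let $\rho(p)$ be the distance
from $p$ to the exterior, and put
\begin{equation}
\label{eq:H}
  H=\sum_{p\in D}\frac1{\rho(p)},\qquad
  \partial D=\{p\in D:\rho(p)=1\},\qquad B=|\partial D| .
\end{equation}
Direct simulation pays a unit for each point. The sum $H$ charges a cell at depth
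$\rho$ one unit every $\rho$ steps.

\subsection{Prior work and what it assumes}

For a constant stencil on a fixed cube of side $N$, Ahmad et
al.~\cite{ahmad21,ahmad23} obtain work quasilinear in $TN^{d-1}+N^d$. Bentley et
al.~\cite{bentley} admit time-varying stencils and several regions, whose
boundaries may advance by one stencil radius per step. Gregory~\cite{gregory}
lifts the speed limit for one interval. With $N$ the initial width and
$\mathcal B$ the horizon plus the total variation of the endpoints, his work bound
is $O((\mathcal B+N)\log T\log(N+\mathcal B))$. Our $I(t)$ corresponds to the part
of his interval that the oracle does not supply, and then $B=O(\mathcal B+N)$. We
know of no lower bound for these problems, valid for all algorithms, beyond the
size of the input and output.

Our problem is more demanding than the formal one in~\cite{gregory}, which asks
only for the last slice. The upper bounds below apply to that problem too. The
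lower bounds use both the reporting of boundary values and the online arrival of
the coefficients. Without the former, an algorithm could postpone all its work
until time $T$. Section~\ref{sec:advance} examines what advance knowledge changes.

\subsection{Results}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Trajectory & Work achieved & Multiplications needed\\
\midrule
Any & $O(H\log T)$ & $\Omega(H/\log T)$\\
Any with convex slices & $O(B\log^2T)$ & $\Omega(B)$\\
Any with $d=1$ & $O((B+\ell)\log^2T)$ & $\Omega((B+\ell)/\log T)$\\
Worst with $d=2$ and connected exterior & $O(B^{5/4}\log T)$ & $\Theta(B^{5/4})$\\
Worst overall & $O(B^{1+1/(d+1)}\log T)$ & $\Theta(B^{1+1/(d+1)})$\\
\bottomrule
\end{tabular}
\caption{Bounds for the online problem in exact arithmetic. Here $\ell$ is the
least number of points whose removal from $D$ makes the exterior connected.}
\label{tab:results}
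\end{table}

Items (i)--(v) and Table~\ref{tab:results} concern the online algebraic model of
Section~\ref{sec:model}. Implied constants may depend on $d$.

\begin{enumerate}[label=(\roman*)]
\item \textbf{One algorithm for all trajectories} (Theorem~\ref{thm:upper}). It
  uses $O(H)$ multiplications and $O(H\log T)$ work, and learns the trajectory as
  it goes.
\item \textbf{A lower bound for each trajectory} (Theorem~\ref{thm:lower}). Every
  program needs $\Omega(H/\log T)$ multiplications, even one written for that
  trajectory and given linear operations for free. So the algorithm is within
  $O(\log T)$ of optimal in multiplications, and $O(\log^2T)$ in work, on every
  trajectory.
\item \textbf{The exact order for a fixed region} (Theorem~\ref{thm:fixed}). Among
  programs without divisions or tests, a cube of side $N\ge2$ needs
  $\Theta(TN^{d-1}\log N)$ multiplications once $T\ge N\log_2(2N)$.
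\item \textbf{Higher dimensions} (Theorem~\ref{thm:shapes}). The near-linear bound
  of~\cite{gregory} extends to regions that meet each axis-parallel line in an
  interval. It fails, for every algorithm, on some trajectories of simply
  connected planar regions.
\item \textbf{Many intervals} (Theorem~\ref{thm:line}). For $d=1$, a domain with $h$
  holes needs $O(B\log T+B\sqrt h)$ multiplications whatever the number of
  intervals. A square with $T^{1/2}\times T^{1/2}$ evenly spaced points removed
  needs $\Theta(T^{3/2})$.
\item \textbf{Advance knowledge} (Theorem~\ref{thm:advance}). If the coefficients
  arrive $T^{3/4}$ rounds early, that square takes
  $O(T^{(\omega+3)/4+\varepsilon})$ work and still needs $\Omega(T^{5/4})$
  multiplications. Here $\omega$ is the exponent of matrix multiplication.
\end{enumerate}

\paragraph{Scope.}
The lower bounds are for programs that accept all coefficient sequences and compute
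exactly. They say nothing about a particular stencil such as the heat equation,
about approximation, or about bit complexity over small fields. We do not bound the
span. For the offline last-slice problem we prove no lower bound, only a reduction
from counting tetrahedra (Proposition~\ref{prop:tetra}).

\paragraph{Roadmap.}
Sections~\ref{sec:related} and~\ref{sec:model} give the context and the model.
Sections~\ref{sec:algorithm}--\ref{sec:accounting} present and analyse the
algorithm. Section~\ref{sec:lower} proves the lower bounds and can be read directly
after the model. Section~\ref{sec:geometry} estimates $H$, and
Section~\ref{sec:advance} treats coefficients known in advance.

\section{Related work}
\label{sec:related}

\paragraph{Dyadic schedules.}
Blocks whose size grows with their distance from a deadline go back to online
multiplication~\cite{fs}, and their geometric counterpart is the Whitney
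decomposition~\cite{whitney}. Our algorithm is a demand-driven version of the
schedules in~\cite{ahmad23,bentley,gregory}, and it takes its kernels from the
product tree of~\cite{bentley}. The new points are its analysis on arbitrary
domains and its optimality.

\paragraph{Online lower bounds.}
The closest lower bounds are those of Frandsen, Hansen and Miltersen~\cite{fhm} for
dynamic algebraic problems. They include $\Omega(\sqrt n)$ per operation for
dynamic convolution, nearly matching an algorithm of Reif and Tate~\cite{rt}. There
an adversary chooses the requests. Here the pattern of requests is arbitrary, fixed
and known, and the bound has to match it. We bound multiplications by the dimension
of a span, in the tradition of Winograd~\cite{winograd}. The sum over a tree of
time windows in Theorem~\ref{thm:fixed} is modelled on the information-transfer
method~\cite{pd}, which gives logarithmic cell-probe bounds for online
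convolution~\cite{cjs}.

\paragraph{Matrix methods.}
Section~\ref{sec:advance} batches polynomial products into matrix products in the
baby-step giant-step manner of Brent and Kung~\cite{bk}. The exponent
$(\omega+3)/4$ also occurs in modular composition~\cite{nssv}, although we do not
use that result. The limit in Proposition~\ref{prop:tetra} is an approximate
algorithm in the sense of Bini et al.~\cite{bini}.

\section{Model and cost}
\label{sec:model}

\begin{definition}[Terminals and rounds]
Every point $(t,x)\in\Z^{1+d}$ \emph{reads} the points $(t-1,x-\delta)$,
$\delta\in S$. An \emph{input} is an exterior point read by a point of $D$. An
\emph{output} is a point of $D$ read by an exterior point. Both are called
\emph{terminals}, and $\In$ is the set of inputs.

In round $t=1,\dots,T$ the algorithm receives $c_t$, the positions and values of the
inputs at time $t-1$, and the positions of the outputs at time $t$. It must return
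the values of those outputs before round $t+1$.
\end{definition}

The initial data are inputs and the whole last slice consists of outputs. Every
terminal is in $\partial D$ or adjacent to it, so there are $O(B)$ terminals.

\begin{definition}[Programs]
A \emph{program} for $D$ is a finite computation tree that respects the rounds and
is correct for all complex coefficients and input values. An instruction forms a
constant, a linear combination of two values with constant weights, a product or a
quotient, or it branches on whether a value is zero. Only products and quotients
count as \emph{multiplications}. Let $M(D)$ be the least worst-case number of
multiplications, and $M_0(D)\ge M(D)$ the least number without quotients or
branches.
\end{definition}

\emph{Work} counts all instructions, together with index arithmetic and table
lookups at unit cost. We use one standard primitive.

\begin{theorem}[Convolution~\cite{ct}]
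\label{thm:fft}
Two complex polynomials in $d$ variables, of degree $O(r)$ in each, can be
multiplied with $O(r^d)$ multiplications and $O(r^d\log(2r))$ work, without
quotients or branches.
\end{theorem}

Write $L=\lceil\log_2T\rceil$ and $n_r=|\{p\in D:\rho(p)\le r\}|$. Since
$\rho\le T$, rounding $\rho$ up to a power of two gives
\begin{equation}
\label{eq:scales}
  H\le 2\sum_{r\in\{1,2,4,\dots,2^L\}}\frac{n_r}{r}.
\end{equation}

\section{The algorithm}
\label{sec:algorithm}

\begin{definition}[Tiles]
Let $r$ be a power of two. A \emph{tile} of side $r$ is a set $\{f\}\times Q$, where
$f\in[1,T]$ is a multiple of $r$ and $Q$ is a translate of $[0,r)^d$ by a vector of
$r\Z^d$. Put $Q^+=Q+[-r,r]^d$. The tile's \emph{box} is $(f-r,f]\times Q^+$ and its
\emph{base} is $\{f-r\}\times Q^+$. The tile is \emph{clear} if it meets $D$ and no
terminal lies in $(f-r,f)\times Q^+$.
\end{definition}

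The last time interval is open. Hence every point of $D$ is a clear tile of side
$1$, and whether a tile through a point of $D$ is clear depends only on terminals
at earlier times.

We identify a slice with the Laurent polynomial $\sum_xu(t,x)z^x$. The
\emph{kernel} of the steps $(s,t]$ is
\[
  P_{s,t}=\prod_{s<\tau\le t}\ \sum_{\delta\in S}c_\tau(\delta)z^\delta .
\]
The kernel of a dyadic interval is computed from the kernels of its two halves when
it is first needed, and is then stored. Each output $p$ is answered by
$\textsc{Value}(p)$.

\begin{algorithm}[h]
\caption{$\textsc{Value}(p)$, for $p$ an input or a point of $D$}
\label{alg:value}
\begin{algorithmic}[1]
\If{$p$ is an input} \Return its value \EndIf
\State $A\gets$ the largest clear tile containing $p$, with time $f$ and side $r$
\If{$A$ has not been evaluated}
  \State call $\textsc{Value}$ on every point of the base of $A$
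  \State multiply the base by $P_{f-r,f}$ and store the coefficients indexed by $A$
\EndIf
\State \Return the value stored for $p$
\end{algorithmic}
\end{algorithm}

\paragraph{An example.}
For $r\ge2$ dividing $T$, the \emph{perforated square} is the one-dimensional
trajectory with domain
\[
  G(T,r)=[1,T]^2\setminus(r\Z)^2 .
\]
An interval breaks into $T/r$ pieces for one step in every $r$. Taking $r=\sqrt T$
realizes the pattern of~\cite[Section~7]{gregory}, with $B=\Theta(T)$. Every point
has $\rho\le r$, so $H=\Omega(T^2/r)$. This is the cost of rewriting the whole
interval once every $r$ steps.

\section{Correctness}

\begin{lemma}[Clear boxes]
\label{lem:clear}
The box of a clear tile of side $r\ge2$ lies in $D$. The base of any clear tile
consists of inputs and points of $D$.
\end{lemma}

\begin{proof}
For $r\ge2$ the box has at least two time layers, so the reading relation makes it
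a connected graph. It meets $D$. If it also met the exterior, some edge would have
exactly one end in $D$. The earlier end of that edge would be a terminal in
$(f-r,f)\times Q^+$, which is excluded. For the second claim, every point of the
base is read by a point of $D$. That point is in the box if $r\ge2$ and is the tile
itself if $r=1$.
\end{proof}

\begin{theorem}[Exactness]
For an output $p$ at time $t$, $\textsc{Value}(p)$ returns $u(p)$ and uses only
information available in round $t$.
\end{theorem}

\begin{proof}
Recursive calls go to earlier times and are legal by Lemma~\ref{lem:clear}. They
use terminals at times below $t$ and coefficients up to $c_t$. The same lemma shows
that \eqref{eq:stencil} holds at every point of time in $(f-r,f]$ on which the tile
depends. So the tile is obtained from its base by multiplication by $P_{f-r,f}$, and
induction on time finishes the proof.
\end{proof}

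\section{The accounting}
\label{sec:accounting}

For a clear tile $A$ of side $r$, let $\rho(A)=\max_{p\in A}\rho(p)$, and call $A$
\emph{near} if $\rho(A)\le6r$. We show that only near tiles are evaluated and that
$H$ pays for all of them.

\begin{lemma}[Evaluated tiles are near]
\label{lem:near}
Every tile evaluated by Algorithm~\ref{alg:value} is near.
\end{lemma}

\begin{proof}
Let $A$ have side $r$ and time $f$. Suppose first that $2r\mid f$. The tile of side
$2r$ containing $A$ is not clear, so some terminal is within $4r-1$ of every point
of $A$. A terminal is within $1$ of the exterior, and thus $\rho(A)\le4r$.

Now let $f$ be an odd multiple of $r$, and use induction on $r$. If $A$ contains an
output then $\rho(A)\le r$. Otherwise $A$ meets the base of an evaluated tile $A'$
of some side $r'$, which gives
\[
  \rho(A)\le\rho(A')+r'+r .
\]
The time of $A'$ is $f+r'$, so $r'\mid f$ and $r'\le r$. If $r'=r$, the first case
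applies to $A'$ and $\rho(A)\le6r$. If $r'\le r/2$, induction gives
$\rho(A)\le7r'+r<6r$.
\end{proof}

\begin{lemma}[Charging]
\label{lem:charge}
The near tiles have total size $O(H)$.
\end{lemma}

\begin{proof}
Near tiles of side at most $2$ consist of points with $\rho\le12$, so their total
size is at most $24H$. To a near tile $\{f\}\times Q$ of side $r\ge4$ assign the
\emph{core} $(f-3r/4,\,f-r/4]\times Q$. It has $r^{d+1}/2$ points. Each of them has
$\rho>r/4$ by Lemma~\ref{lem:clear}, and $\rho\le7r$ because the tile is near. Hence
$r^d\le14\sum 1/\rho(p)$, summed over the core. Cores of equal side are disjoint,
and $r/4<\rho(p)\le7r$ holds for at most five powers of two. These tiles therefore
have total size at most $70H$.
\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
On every trajectory, Algorithm~\ref{alg:value} uses $O(H)$ multiplications and
$O(H\log T)$ work. In particular $M(D)\le M_0(D)=O(H)$.
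\end{theorem}

\begin{proof}
Theorem~\ref{thm:fft} and the two lemmas bound the cost of the supersteps.

Suppose the kernel $P_{f-r,f}$ is computed. Then there is a clear tile of side $r$
at time $f$, because by Lemma~\ref{lem:clear} a clear tile yields clear tiles of
half its side for both halves of its time interval. Take such a tile with the
largest first spatial coordinate. The next tile in that direction is not clear, so
the chosen one has $\rho\le3r$ and is near. Charge the kernel's product, of size
$O(r^d)$, to this tile. No tile is charged twice, so Lemma~\ref{lem:charge} applies
again.

To recognise clear tiles, let each arriving terminal mark the tiles it excludes. It
marks at most $3^d$ of each side, for $O(B\log T)$ work overall, and $B\le H$. There
are $O(H)$ calls to $\textsc{Value}$, and each finds its tile with $O(\log T)$
lookups. Finally, the control flow depends only on $D$, so for fixed $D$ the
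algorithm is a program without quotients or branches.
\end{proof}

\section{The cost is necessary on every trajectory}
\label{sec:lower}

The coefficients of the next $r$ steps could carry any value within distance $r$ of
an output to that output. A program must therefore combine all those values with
coefficients it has not yet seen, and no earlier multiplication can do this for it.
We make this precise by differentiating the program.

\subsection{The span of a window}

Fix a program and run it on indeterminates, so that a test reports zero only for the
zero function. The resulting branch-free sequence of instructions is the actual
execution on a nonempty Zariski-open set $U$ of coefficients and input values. All
its values are rational functions regular on $U$, and its answers are the correct
polynomials. We count only multiplications on this path.

Let $E$ be the space of linear forms in the input values, with basis
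$(\xi_q)_{q\in\In}$. For a coefficient sequence $c$, the value of an output $y$ is a
form $\lambda_y(c)\in E$ that depends polynomially on $c$. For a value $g$ of the
program, let $\nabla g$ be its differential with respect to the input values. It
takes values in $E$.

Choose a \emph{base point} $(c^0,\xi^0)\in U$. For an interval $J$ of rounds, let
$V_J\subseteq E$ be spanned by $\nabla a$ and $\nabla b$ at the base point, over all
products $ab$ and quotients $a/b$ formed during $J$. If there are $m_J$ of these,
then
\begin{equation}
\label{eq:dim}
  \dim V_J\le2m_J .
\end{equation}

\begin{lemma}[Window]
\label{lem:window}
Let $y$ be an output whose time lies in $J$. Then $\lambda_y(c)\in V_J$ for every
sequence $c$ that agrees with $c^0$ outside $J$.
\end{lemma}

\begin{proof}
Hold the input values and the coefficients outside $J$ at the base point, and let
the coefficients in $J$ vary near it. Let $\pi:E\to E/V_J$ be the quotient map. We
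claim that $\pi\nabla g$ is constant for every value $g$ available by the end of
$J$.

Values computed before $J$ do not depend on the varying coefficients. The
differential of a constant, a coefficient or an input value is constant. Linear
combinations preserve the claim. Now let $g$ be $ab$ or $a/b$, formed during $J$. By
induction $\pi\nabla a$ and $\pi\nabla b$ are constant. They vanish at the base
point by the definition of $V_J$, so they vanish identically. At every point
$\nabla g$ is a linear combination of $\nabla a$ and $\nabla b$, and hence
$\pi\nabla g=0$. This proves the claim.

Thus $\pi\lambda_y(c)$ is constant near $c^0$. Being a polynomial, it is constant
for all values of the coefficients in $J$. It vanishes when the coefficients of
$y$'s own round are zero, so the constant is zero.
\end{proof}

Note that $c$ need not lead the program along the chosen path. This allows us to
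apply the lemma to pure shifts, even if the program treats them specially.

\subsection{Routing a cell to the boundary}

Let $\id$ be the sequence with $c_t(0)=1$ and all other coefficients zero. The
\emph{origin} $o(s,x)$ of a point $(s,x)\in D$ is the latest exterior point $(s',x)$
with $s'<s$. It is an input, and under $\id$ we have $u(s,x)=\xi_{o(s,x)}$.

\begin{lemma}[Routing]
\label{lem:route}
Let $(s,x)\in D$, and let $(t',x')$ be exterior with $|x'-x|\le t'-s$. There are an
output $y$ with time in $[s,t')$ and a sequence $c$, equal to $\id$ outside
$[s,t')$, such that $\lambda_y(c)=\xi_{o(s,x)}$.
\end{lemma}

\begin{proof}
Walk from $(s,x)$ to $(t',x')$, moving by an element of $S$ at each timestep. Let
$y$ be the last point before the walk first leaves $D$. It is an output. In each
round after $s$ up to the time of $y$, let $c$ be the shift by the walk's step, and
let it be $\id$ in all other rounds. Then $u(s,x)$ is copied along the walk to $y$.
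\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
For every trajectory and every integer $r\ge1$,
\[
  M(D)\ge\frac{n_r}{14\,r},\qquad\text{and hence}\qquad M(D)\ge\frac{H}{28(L+1)} .
\]
If each $c_t$ is revealed $r$ rounds early, $n_r/(16r)$ multiplications are still
needed.
\end{theorem}

\begin{proof}
Let $m=m_{[1,T]}$. Shifts can copy any input into $D$ and on to an output. So
Lemma~\ref{lem:window} gives $V_{[1,T]}=E$ for any base point, and
\begin{equation}
\label{eq:inputs}
  |\In|\le2m .
\end{equation}

For each multiple $s$ of $r$ in $[1,T]$, put $J_s=[s,s+4r)\cap[1,T]$. Let $X_s$ be
the set of $x\in I(s)$ for which some exterior point $(t',x')$ satisfies
$|x'-x|\le t'-s\le4r$. For $x\in X_s$ take the output $y_x$ and the sequence $c^x$
from Lemma~\ref{lem:route}. Let $\mu_x(c^0)$ be $\lambda_{y_x}$ evaluated at the
sequence that equals $c^x$ on $J_s$ and $c^0$ elsewhere.

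At $c^0=\id$ the forms $\mu_x$, $x\in X_s$, are distinct basis vectors. They are
therefore linearly independent for $c^0$ in a nonempty Zariski-open set. There are
finitely many $s$, so we may choose one base point in $U$ at which independence
holds for all of them. Lemma~\ref{lem:window} puts these forms in $V_{J_s}$. Each
round lies in at most four of the $J_s$, so~\eqref{eq:dim} gives
\begin{equation}
\label{eq:exposed}
  \sum_s|X_s|\le8m .
\end{equation}

Now let $p=(t,x)\in D$ have $\rho(p)\le r$, and let $s$ be the multiple of $r$ in
$(t-3r,\,t-2r]$. If the origin of $p$ has time at least $s$, then $p$ comes fewer
than $3r$ steps after an input in the same cell. There are at most $3r|\In|$ such
points. Otherwise $(s,x)\in D$, and an exterior point $(t',x')$ nearest to $p$
satisfies $|x'-x|\le r\le t'-s\le4r$. Then $x\in X_s$, and each pair $(s,x)$ arises
from at most $r$ points $p$. By~\eqref{eq:inputs} and~\eqref{eq:exposed},
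\[
  n_r\le3r|\In|+r\sum_s|X_s|\le14\,rm .
\]
The bound in terms of $H$ follows from~\eqref{eq:scales}.

If coefficients arrive $r$ rounds early, include in $V_J$ the multiplications of the
$r$ rounds before $J$. Values computed before this longer window do not depend on
the coefficients in $J$, so the proof of Lemma~\ref{lem:window} is unchanged. Each
round now lies in at most five windows, and the $8$ in~\eqref{eq:exposed} becomes
$10$.
\end{proof}

\subsection{For a fixed region the scales add}

Theorem~\ref{thm:lower} uses one scale at a time. For a fixed region, and programs
without quotients or branches, all scales can be charged together.

\begin{theorem}[Fixed regions]
\label{thm:fixed}
Let $I(t)=F\ne\emptyset$ for $1\le t\le T$. Let $\kappa(x)$ be the distance from $x$
to $\Z^d\setminus F$ and $\Delta=\max_{x\in F}\kappa(x)$. If
$T\ge\Delta\log_2(2\Delta)$, then
\[
  M_0(D)=\Theta\Bigl(T\sum_{x\in F}\frac1{\kappa(x)}\Bigr).
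\]
For a cube of side $N\ge2$ this is $\Theta(TN^{d-1}\log N)$.
\end{theorem}

\begin{proof}
Here $\rho(t,x)=\min(\kappa(x),t,T+1-t)$. So the cell $x$ contributes at most
$T/\kappa(x)+2(1+\ln\kappa(x))=O(T/\kappa(x))$ to $H$, and Theorem~\ref{thm:upper}
gives the upper bound.

Without quotients or branches every point is a valid base point, and we take
$c^0=\id$. Lemmas~\ref{lem:window} and~\ref{lem:route} give $\xi_{(0,x)}\in V_J$
whenever $|J|\ge\kappa(x)$. Let $T'$ be the largest power of two not exceeding $T$,
so that $T'\ge\Delta$. In the binary tree of dyadic subintervals of $(0,T']$, a node
$J$ with children $J',J''$ has $V_J=V_{J'}+V_{J''}$. Summing the dimension formula
over the tree gives
\[
  2m_{[1,T]}\ge\sum_{t\le T'}\dim V_{\{t\}}
  =\dim V_{(0,T']}+\sum_J\dim(V_{J'}\cap V_{J''}).
\]
Let $k$ be the least power of two with $k\ge\kappa(x)$. The vector $\xi_{(0,x)}$
lies in $V_{(0,T']}$ and in at least $T'/k-1$ of the intersections. These vectors
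are independent as $x$ varies, so each $x$ contributes at least
$T'/k\ge T/(4\kappa(x))$ to the right side.
\end{proof}

\section{Which trajectories are cheap}
\label{sec:geometry}

It remains to estimate $H$. Points are \emph{adjacent} if they are at distance $1$,
and connectivity refers to this relation. A \emph{hole} is a finite component of
the exterior.

\subsection{A thick exterior}

For a cube $Q\subset\Z^{1+d}$ of side $r$, write $Q^*=Q+[-2r,2r]^{1+d}$.

\begin{lemma}[Local volume]
\label{lem:thick}
Let $0\le k\le d$, and suppose that the projection of $Q^*\setminus D$ to some $k$
coordinates has at least $r^k$ points. Then
$|Q\cap D|=O\bigl(r^{d+1-k}\,|Q^*\cap\partial D|\bigr)$.
\end{lemma}

\begin{proof}
Put $Y=Q^*\cap\partial D$. If $|Y|\ge r^k/2$, the bound $|Q|=r^{d+1}$ suffices.
Otherwise at least $r^k/2$ fibres of the projection in $Q^*$ contain an exterior
point and miss $Y$. Fibres are connected, so these are entirely exterior, and
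$|Q^*\setminus D|\ge r^{d+1}/2$.

Join each point of $Q\cap D$ to each point of $Q^*\setminus D$ by the path that
corrects the coordinates in order. Every such path meets $Y$, and any one point lies
on at most $(d+1)(5r)^{d+2}$ of them. Hence $|Q\cap D|=O(r|Y|)$, which is enough
because $k\le d$.
\end{proof}

Call the exterior \emph{$k$-thick} if, for every exterior point $q$ and integer
$r\ge1$, the exterior points within distance $r$ of $q$ have a projection to some
$k$ coordinates of size at least $r^k$. Partition spacetime into cubes of side $r$,
and apply Lemma~\ref{lem:thick} to those containing a point of $D$ with $\rho\le r$.
The cubes $Q^*$ have bounded overlap, so
\begin{equation}
\label{eq:thick}
  n_r=O(r^{d+1-k}B)\qquad\text{if the exterior is $k$-thick.}
\end{equation}
The Loomis--Whitney inequality~\cite{lw} bounds $|D|^d$ by the product of the sizes
of the $d+1$ projections of $D$ along the axes. Each projection has at most $B$
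points, so
\begin{equation}
\label{eq:lw}
  n_r\le|D|\le B^{1+1/d}.
\end{equation}

\begin{theorem}[Three kinds of shape]
\label{thm:shapes}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If every $I(t)$ meets every axis-parallel line in an interval, possibly
  empty, then $H=O(B\log T)$.
\item If the exterior is connected, then $H=O(B\log T)$ for $d=1$ and
  $H=O(B^{1+(d-1)/d^2})$ for $d\ge2$.
\item Every trajectory has $H=O(B^{1+1/(d+1)})$.
\end{enumerate}
The bounds in (b) for $d\ge2$ and in (c) are attained by $M(D)$, up to constants,
for arbitrarily large $B$.
\end{theorem}

\begin{proof}
(a) Along each spatial axis, one of the two rays from an exterior point is entirely
exterior. Starting at $q$, take $r$ consecutive points on such a ray along the first
axis. From each of them take $r$ points along the second axis, and continue. This
yields $r^d$ exterior points in one time slice, so the exterior is $d$-thick.
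Now use~\eqref{eq:thick} and~\eqref{eq:scales}.

(b), (c) A connected exterior is $1$-thick, since a path from $q$ to distance $r$
takes at least $r$ values in some coordinate. This settles $d=1$ in (b). Every
exterior is $0$-thick. For $k<d$, equations~\eqref{eq:scales}, \eqref{eq:thick}
and~\eqref{eq:lw} bound $H$ by a constant times
\[
  \sum_{r=1,2,4,\dots}\min\bigl(r^{d-k}B,\ B^{1+1/d}/r\bigr)
  =O\Bigl(B^{1+\frac{d-k}{d(d-k+1)}}\Bigr),
\]
because the terms decay geometrically on both sides of the crossover. Take $k=1$ and
$k=0$.

For tightness start from $[1,T]^{1+d}$. In (c), let $T=r^{d+1}$ and remove
$(r\Z)^{1+d}$. In (b), let $T=r^d$ and remove the points with
$t,x_1,\dots,x_{d-1}\in r\Z$ and $x_d\ge2$, which leaves the exterior connected.
In both cases at most $T^d$ points are removed, $B=\Theta(T^d)$, and $\rho\le r$
everywhere. Theorem~\ref{thm:lower} gives $M(D)=\Omega(T^{d+1}/r)$, which is the
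stated power of $B$.
\end{proof}

Part (a) covers the lattice points of convex sets, with no limit on their speed. For
$d=2$, each slice of the example for (b) is a square or a comb. So simple
connectivity of the slices does not suffice for a near-linear bound.

\subsection{One dimension: holes and cuts}

Let $\ell$ be the least number of points whose removal from $D$ makes the exterior
connected, and let $h$ be the number of holes.

\begin{theorem}[Holes and cuts]
\label{thm:line}
Let $d=1$.
\begin{enumerate}[label=(\alph*)]
\item $(B+\ell)/5\le H=O((B+\ell)\log T)$.
\item $H=O\bigl(B\log T+\sqrt{h|D|}\bigr)=O(B\log T+B\sqrt h)$.
\item If $r\mid T$ and $\sqrt T\le r\le T/\log_2T$, then $G(T,r)$ has $B=\Theta(T)$
  and $M=\Theta(T^2/r)=\Theta(B\sqrt h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Remove an optimal set of $\ell$ points. This decreases $H$ by at most $\ell$ and
leaves a boundary of size at most $B+8\ell$. Theorem~\ref{thm:shapes}(b) gives the
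upper bound.

For the lower bound we cut along a randomly shifted dyadic grid, as
in~\cite{arora}. Choose $v$ uniformly in $[0,2^L)^2$. For $0\le i\le L$, let
$\Gamma_i$ be the set of points that agree with $v$ modulo $2^i$ in at least one
coordinate. These sets decrease with $i$. Let
\[
  C=\{p\in D:\ p\in\Gamma_{\lfloor\log_2\rho(p)\rfloor}\}.
\]
A point $p$ lies in $C$ with probability at most $4/\rho(p)$, so $|C|\le4H$ for some
$v$.

A point of $\Gamma_i$ at distance less than $2^{i+1}$ from the exterior is either
exterior or in $C$. In particular this holds for all of the connected set
$\Gamma_L$. Given an exterior point $q$, let $q_i$ be $q$ rounded down to the
lattice $v+2^i\Z^2$. Two axis-parallel segments join $q_i$ to $q_{i+1}$ inside
$\Gamma_i$, at distance less than $2^{i+1}$ from $q$. So $q=q_0$ is joined to
$\Gamma_L$ through exterior points and points of $C$. Removing the points of $C$ in
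that component makes the exterior connected. Thus $\ell\le4H$, and also $B\le H$.

(b) Partition the plane into squares of side $r$. Suppose a square $Q$ contains a
point of $D$ within $r$ of an exterior point $q$. If the component of $q$ reaches
distance $r$ from $q$, Lemma~\ref{lem:thick} applies with $k=1$. Otherwise that
component is a hole inside $Q^*$, which happens for at most $25h$ squares. Hence
$n_r=O(rB+\min(hr^2,|D|))$. Sum using~\eqref{eq:scales}, and use $|D|\le B^2$ for
the second form.

(c) We have $h=(T/r-1)^2\le T$, so $B=\Theta(T)$. The upper bound follows from (b)
and Theorem~\ref{thm:upper}. The lower bound is Theorem~\ref{thm:lower} with
$n_r=|D|$.
\end{proof}

Any number of intervals is therefore cheap as long as the domain has no holes. The
extra cost comes from gaps that open inside the region and close again.

\section{Coefficients known in advance}
\label{sec:advance}

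\subsection{A faster algorithm on the perforated square}

Knowing the trajectory saves at most logarithmic factors. Knowing the coefficients
can save a polynomial one. We write $\tilde O$ to suppress logarithms.

\begin{theorem}[Lookahead]
\label{thm:advance}
Let $T=k^4$ with $k\ge2$, and suppose each $c_t$ is revealed $T^{3/4}$ rounds early.
For every $\varepsilon>0$, all outputs of $G(T,\sqrt T)$ can be returned on time
with $O(T^{(\omega+3)/4+\varepsilon})$ work. Every program needs $\Omega(T^{5/4})$
multiplications.
\end{theorem}

The bounds have the same exponent if $\omega=2$. Since $\omega<2.372$~\cite{advxxz},
the work is $O(T^{1.343})$. The bound $\omega\le9/4$ announced in~\cite{openai}
gives the exponent $21/16+\varepsilon$.

\begin{proof}
Put $r=k^2$ and $R=k^3$. The lower bound is the last part of
Theorem~\ref{thm:lower} at scale $R$.

For the upper bound, split time into $k$ stages of $R$ rounds. The coefficients of a
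stage are known in its first round. It suffices to process one stage, including its
last slice, with $O(k^{\omega+2+\varepsilon})$ work. Shift time so that the stage
starts at $0$, from the slice $U_0=\sum_{x=1}^Tu(0,x)z^x$.

\emph{The walls.} Run Algorithm~\ref{alg:value} on the first $2R$ cells and on the
last $2R$ cells, with zero inputs at the artificial walls. This gives the correct
outputs and last slice on the first $R$ and last $R$ cells. By
Theorem~\ref{thm:line}(b) it takes $\tilde O(kR)=\tilde O(k^4)$ work. The remaining
cells are unaffected by the true walls during the stage. For them we may extend the
stencil and the lattice of removed points to the whole line, with zero data outside
$[1,T]$.

\emph{A recurrence.} Put $Z=z^r$, and let $\Lambda$ keep the terms whose exponent is
a multiple of $r$. Let $w_i(Z)$ hold the inputs at time $ir$, and let $v_i(Z)$ be
the change they make to the slice. The slice at time $t$, before any such change at
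that time, is
\[
  W_t=P_{0,t}U_0+\sum_{0<jr<t}P_{jr,t}\,v_j ,\qquad\text{and}\qquad
  v_i=w_i-\Lambda W_{ir}.
\]
The outputs next to the removed points are the coefficients of
$\Lambda(z^\delta W_{ir-1})$ for $\delta\in\{-1,0,1\}$. So besides $W_R$ we need
\begin{equation}
\label{eq:rec}
  \Lambda(z^\delta W_t)=\Lambda(z^\delta P_{0,t}U_0)
     +\sum_{0<jr<t}\Lambda(z^\delta P_{jr,t})\,v_j
\end{equation}
for $t\in\{ir-1,ir\}$, $1\le i\le k$ and $|\delta|\le1$.

\emph{Batching.} Suppose we have $O(k)$ Laurent polynomials $f_a$ and $O(k)$ Laurent
polynomials $g_b$, with exponents of size $O(R)$. Write
$f_a=\sum_{0\le e<r}z^ef_{ae}(Z)$ and $g_b=\sum_{0\le e<r}z^{-e}g_{eb}(Z)$. Then
$\Lambda(f_ag_b)=\sum_ef_{ae}g_{eb}$. This is the product of an $O(k)\times k^2$
matrix and a $k^2\times O(k)$ matrix with entries of degree $O(k)$. Evaluation at
$O(k)$ roots of unity reduces it to $O(k^2)$ products of $k\times k$ matrices. One
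such \emph{batch} thus gives every $\Lambda(f_ag_b)$ with
$O(k^{\omega+2+\varepsilon})$ work.

\emph{The stage.} Cut $U_0$ into $O(k)$ blocks of length $R$, aligned at multiples
of $R$. One batch gives all the first terms of~\eqref{eq:rec}. Next put a balanced
binary tree on $1,\dots,k$. For $j<i$, their lowest common ancestor splits between
some $m$ and $m+1$ with $j\le m<i$. Then $P_{jr,t}=P_{jr,mr}P_{mr,t}$ for
$t\in\{ir-1,ir\}$. At one level of the tree, each $j$ and each $(t,\delta)$
contributes at most one factor. So $O(\log k)$ batches give all the
$\Lambda(z^\delta P_{jr,t})$. The $O(k\log k)$ kernels involved cost $\tilde O(R)$
each.

Now evaluate~\eqref{eq:rec} in order of $t$, as the inputs arrive. This takes
$O(k^2)$ products of polynomials of degree $O(k^2)$ in $Z$, which is $\tilde O(k^4)$
work. To obtain $W_R$, compute $P_{0,R}U_0$ directly. For the remaining sum, split
each $P_{jr,R}$ by exponent modulo $r$, and cut each $v_j$ into $O(k)$ blocks of $k$
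terms. The sum becomes the product of a $k^2\times O(k)$ matrix and an
$O(k)\times O(k)$ matrix with entries of degree $O(k)$, which costs the same as a
batch. As $\omega\ge2$, the stage is within budget after adjusting $\varepsilon$.
\end{proof}

\subsection{The last slice alone}

Suppose finally that everything is given in advance and only the last slice is
wanted. A near-linear algorithm for many intervals would still have a surprising
consequence. For three $m\times m\times m$ arrays, define
\[
  F_{bce}=\sum_{a=1}^mA_{abc}\,A'_{abe}\,A''_{ace}.
\]
When the arrays describe the edges of a $3$-uniform hypergraph, summing $F$ over the
edges gives a fixed multiple of the number of tetrahedra.

\begin{proposition}[Holes can count tetrahedra]
\label{prop:tetra}
For each power of two $m$ there is a one-dimensional trajectory with $T=8m^3$ and
$B=O(T)$ that has the following property. Suppose its last slice is computed offline
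with work $W$, without quotients or branches. Then for every $\varepsilon>0$ there is
a program of work $O(W+m^3\log(2m))$ that computes $F$ within $\varepsilon$ on all
$0$--$1$ arrays. Only the complex constants of that program depend on $\varepsilon$.
\end{proposition}

\begin{proof}
Put $r=2m$ and $Z=z^r$. The first $T/2$ rounds form $m$ groups. Group $a$ consists
of \emph{epochs} $(a,1),\dots,(a,m)$ of $r$ rounds each, followed by a \emph{mixing
period} of $mr$ rounds. The domain is $[1,T]^2$ with the cells $(2mb+j)r$,
$0\le j\le m$, removed at the initial and final times of each epoch $(a,b)$. This
removes $O(m^3)$ points.

Let $\theta$ be a primitive $m$th root of unity. Interpolate polynomials of degree
less than $m$ in each variable with
\[
  A_{ab}(\theta^c)=A_{abc},\qquad A'_{ab}(\theta^e)=A'_{abe},\qquad
  A''_a(\theta^c,\theta^e)=A''_{ace},
\]
and put $A''_{m+1}=0$. We run the given program over
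$\C[\alpha,\beta]/(\alpha^2,\beta^2)$, at a constant factor in work. For a constant
$\eta\ne0$ and a polynomial $g$ of degree less than $q$, Lagrange interpolation
gives
\[
  1-\eta z^q+\alpha g(z)=\prod_{\zeta^q=\eta}
    \Bigl(1+\alpha\,\frac{g(1/\zeta)}{q}-\zeta z\Bigr),
\]
and likewise for $\beta$. So one FFT finds $q$ stencil steps with this kernel. Choose
the kernels
\begin{align*}
  &1-\eta Z+\alpha\,zA'_{ab}(z) &&\text{in epoch $(a,b)$,}\\
  &1-\eta Z^m+\beta\bigl(A''_a(Z,z)-A''_{a+1}(Z,z)\bigr) &&\text{in mixing period $a$,}
\end{align*}
and the identity after time $T/2$. Supply the inputs $Z^{2mb}A_{ab}(Z)$ at the start
of epoch $(a,b)$, and let all other inputs be zero.

Values move only to the right, so the walls merely truncate modulo $z^{T+1}$. At the
end of an epoch, the removed cells erase the part of the slice that is free of
$\alpha$. The multiples of $\alpha$ are never erased: at the ends of epochs and
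mixing periods their exponents lie in $1,\dots,2m-1$ modulo $r$, because
$\alpha^2=\beta^2=0$. The contributions of the mixing periods $a,\dots,m$ telescope.
Modulo $z^{T+1}$, the coefficient of $\alpha\beta$ in the last slice is therefore
\[
  z\sum_{b}Z^{2mb}\sum_aA_{ab}(Z)\,A'_{ab}(z)\,A''_a(Z,z)\,E_{ab}(Z),
\]
where $E_{ab}$ is a product of factors $1-\eta Z$ and $1-\eta Z^m$.

As $\eta\to0$, each $E_{ab}$ tends to $1$. In the limit the exponents are
$1+i+(2mb+j)r$ with $0\le i,j\le2m-2$. They are distinct and less than $T$. So for
each $b$ we can read off the inner sum as a polynomial in two variables, and its
value at $(\theta^c,\theta^e)$ is $F_{bce}$. All the interpolations and evaluations
cost $O(m^3\log(2m))$. There are finitely many $0$--$1$ arrays, so one sufficiently
small $\eta$ serves for all of them.
\end{proof}

Such programs of work $B^{1+o(1)}$ for all one-dimensional trajectories would thus
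count tetrahedra, to within less than $1/2$, with $m^{3+o(1)}$ arithmetic
operations. That is almost linear in the input. The exponent $4$ of exhaustive search
was beaten only recently~\cite{fischer,alppw,cimy}, and we know of no bound close to
$3$.

\section{Discussion}

\paragraph{The remaining logarithm.}
Both ends of the range $\Omega(H/\log T)\le M_0\le O(H)$ occur.
Theorem~\ref{thm:fixed} attains the upper end. A fixed interval of width
$N\ge T\log_2T$ attains the lower end: it has $H=\Theta(N\log T)$, while one
superstep and two strips of width $2T$ need only $O(N)$ multiplications. Determining
the cost within a constant on every trajectory would require a finer parameter
than $H$.

\paragraph{Known coefficients.}
Theorem~\ref{thm:advance} relies on the holes forming a lattice. We do not know
whether the exponent $3/2$ can be lowered offline for arbitrary holes, even when the
stencil is constant in time.

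\end{document}
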